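# Dominating Subjects and Many Baseline Covariates in Time-Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a fixed number of covariates and positively correlated repeated measurements, the kernel estimate of a time-varying coefficient is known to be consistent exactly when no subject supplies a nonvanishing share of the data. This paper asks what the condition becomes when the number $k$ of adjustment covariates grows with the number $n$ of subjects. We assume independent random measurement times, time independent covariates satisfying moment and small-ball conditions, and a covariate of interest whose regression residual is independent of the other covariates. With bandwidth $h$, every $k=o(nh)$ is allowed, and the numbers of measurements $n_1,\ldots,n_n$ are arbitrary. The known condition is then neither necessary nor sufficient. Consistency holds if and only if an explicit function of $k$ and $n_1,\ldots,n_n$ tends to zero, and in that case we obtain the asymptotic variance with its exact constant. The adjustment covariates downweight heavily measured subjects, even when they are pure noise. For power-law designs in which one subject holds a fixed share of the data, the estimate is inconsistent for every fixed $k$, but its asymptotic variance is of order $1/k$ when $k$ grows.

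*Key words and phrases:* Varying-coefficient models; Longitudinal data; Kernel estimates; Unbalanced designs; Many covariates; Consistency.

## 1 Introduction

Longitudinal studies seldom follow all subjects equally closely, and they often record many characteristics of each subject at entry. Suppose that subject $i$, $i=1,\ldots,n$, has baseline covariates $X_i=(X_{i0},\ldots,X_{ik})^T$ and outcomes $Y_{ij}$ at times $t_{ij}$, $j=1,\ldots,n_i$. Here $n_i\ge1$, and we put $N=\sum_i n_i$. The time-varying coefficient model is

$$Y_{ij}=X_i^T\beta(t_{ij})+\epsilon_i(t_{ij}),\tag{1.1}$$

where the $\epsilon_i$ are independent mean zero processes.

Hoover, Rice, Wu and Yang (1998) estimated $\beta(t)$ by kernel weighted least squares on the pooled measurements. Their model also allows time dependent covariates, but their study of infant growth has the form (1.1). For fixed $k$ and positive local covariance within subjects, their Theorem 1 shows that a modified mean squared error tends to zero if and only if

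$$\max_i n_i/N\to0.\tag{1.2}$$

Later work has dealt with imbalance by assumption or by reweighting. Wu and Chiang (2000) and Huang, Wu and Zhou (2002) considered equal weights for subjects, and Zhang and Wang (2016, 2018) compared and optimized weighting schemes. For clustered samples, (1.2) underlies the asymptotic theory of Hansen and Lee (2019). Chiang, Sasaki and Wang (2023) and Dey, Basak and Das (2026) described failures of pooled least squares with large clusters and proposed other procedures. These results keep the number of covariates fixed. Cattaneo, Jansson and Newey (2018) and D'Adamo (2018) allow many covariates, but with clusters of bounded size.

We consider the unmodified kernel estimate when the $n_i$ are arbitrary and $k$ may grow. One might expect extra covariates only to add variance. However, a subject has a single covariate vector, and once the fit has nearly matched that subject, further measurements on it have little effect. Under the assumptions of Section 4.1 on the times, covariates and bandwidth, we show that the estimate acts as though $n_i$ had been replaced by $n_i/(1+cn_i)$, where $c$ increases with $k$. This leads to a necessary and sufficient condition for consistency of a single coefficient, which reduces to (1.2) for bounded $k$. It also shows that irrelevant covariates can turn an inconsistent estimate into a consistent one. To our knowledge, neither conclusion has appeared before.

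The closest mathematical precedents concern random matrices. The equation for $c$ occurs in the analysis of randomly weighted least squares by El Karoui and Purdom (2018), where $k$ is proportional to $n$. Dereziński, Liang, Liao and Mahoney (2020) used it to approximate expected random projections. Their hypothesis requires, in our notation, that $N/\max_i n_i$ be large and exceed $k$, so it excludes dominating subjects. The quantity $kD_k$ of Section 2 has the same form as the effective variance of minimum norm regression in Cheng and Montanari (2024), with the $n_i$ in place of covariance eigenvalues; see also Bartlett, Long, Lugosi and Tsigler (2020). Under that correspondence, their theorems need independent, identically distributed, centered covariates, and their approximations place conditions on the $n_i$. We need an intercept, dependent covariates, all sequences $n_i$, and a converse. We therefore give a separate argument, based on the leave-one-out method of Silverstein and Bai (1995) and a quadratic form condition of the type used by Bai and Zhou (2008).

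Section 2 defines the estimate and the effective numbers of measurements, and Section 3 evaluates the latter in two designs. Section 4 states the asymptotic results. Section 5 discusses their limits, and Section 6 contains the proofs.

## 2 Estimation by Kernel Smoothing

### 2.1 Kernel Estimates

Fix a time $t$, a kernel $K$ and a bandwidth $h$, and put $K_{ij}=K((t-t_{ij})/h)$. The estimate minimizes $\sum_{i,j}K_{ij}(Y_{ij}-X_i^Tb)^2$ over $b$. Since the covariates do not change with time,

$$\hat\beta(t)=\Big(\sum_i K_{i\cdot}X_iX_i^T\Big)^{-1}\sum_iK_{i\cdot}X_i\bar Y_i,\tag{2.1}$$

where $K_{i\cdot}=\sum_jK_{ij}$ and $\bar Y_i=\sum_jK_{ij}Y_{ij}/K_{i\cdot}$. All such averages are set to zero when $K_{i\cdot}=0$.

We study one component $\hat\beta_l(t)$ and call the other $k$ covariates adjustment covariates. The estimate is *consistent* if the inverse in (2.1) exists with probability tending to one and $\hat\beta_l(t)-\beta_l(t)\to0$ in probability.

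### 2.2 Effective Numbers of Measurements

For $0\le k<n$, let $c\ge0$ be the unique solution of

$$\sum_{i=1}^n\frac{cn_i}{1+cn_i}=k.\tag{2.2}$$

Define

$$m_i=\frac{n_i}{1+cn_i},\qquad N_k=\sum_im_i,\qquad D_k=\frac{\sum_im_i^2}{N_k\sum_im_i^2/n_i}.\tag{2.3}$$

Then $N_0=N$ and $D_0=\sum_in_i^2/N^2$, which are the quantities that govern the variance for fixed $k$. In a balanced design $D_k=1/(n-k)$.

For $k\ge1$, write $p_i=cm_i$, $S=\sum_ip_i^2$ and $\Gamma=\sum_ip_i(1-p_i)=k-S$. Since $m_i=n_i(1-p_i)$,

$$N_k=\frac kc\ge n-k,\qquad D_k=\frac S{k\Gamma}=\frac1\Gamma-\frac1k.\tag{2.4}$$

**Remark 2.1.** The $m_i$ are the weights that generalized least squares gives to subject means in a random intercept model with variance ratio $c$. Here $c$ is determined by the design and the number of covariates, and no covariance model is fitted. ♠

**Remark 2.2.** For bounded $k\ge1$, $D_k\to0$ is equivalent to (1.2). Under (1.2), equation (2.2) gives $c\le2k/N$ eventually, so $\max_ip_i\to0$ and $D_k\to0$. Conversely, $D_k\ge S/k^2$. Thus $D_k\to0$ gives $\max_icn_i\to0$ and $cN\sim k$, which imply (1.2). ♠

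## 3 An Application to Two Unbalanced Designs

Suppose that 1000 subjects are measured four times each and one further subject is measured 4000 times. Evaluating (2.3) gives the following rounded values.

| $k$ | 0 | 1 | 5 | 20 | 50 |
|---|---|---|---|---|---|
| $D_k$ | 0.250 | 0.171 | 0.031 | 0.0034 | 0.0014 |
| $N_k$ | 8000 | 6470 | 4750 | 4120 | 3880 |

One subject supplies half of the data. Yet with fifty adjustment covariates, $D_k$ is not far from the value $0.0011$ for a balanced study with as many subjects.

Covariates can also do harm. Let $k$ subjects have $kn$ measurements each, and let the others have one each. Then (1.2) holds whenever $k\to\infty$. By (2.2), the sum of $1-p_i$ over the first group equals the sum of $p_i$ over the second. Their common value is at most $\min\{1/(cn),cn\}\le1$. Hence $\Gamma\le2$ and $D_k\ge1/2-1/k$. Under the assumptions of Theorem 1 below, the estimate is therefore inconsistent however slowly $k$ tends to infinity.

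## 4 Asymptotic Risks With Many Covariates

### 4.1 Assumptions

The quantities $k$, $h$, $n_i$, $l$, $\beta$ and the law of $X_i$ may depend on $n$, with $1\le k<n$. The design density, the error law, the kernel and the constants below do not. Put $\|b\|_X^2=E(X_i^Tb)^2$.

**A1.** *The times $t_{ij}$, the vectors $X_i$ and the processes $\epsilon_i$ form three independent i.i.d. families. The times have a density $f_T$ that is continuous and positive at $t$. The errors have mean zero and bounded fourth moments near $t$. As $s,s'\to t$ with $s\ne s'$,*
$$E\epsilon_i^2(s)\to\sigma^2,\qquad E[\epsilon_i(s)\epsilon_i(s')]\to\rho>0.$$

**A2.** *The adjustment covariates are a nonsingular linear transform of a vector $Z_i\in R^k$ with $EZ_iZ_i^T=I$. There are a constant $\kappa$ and a positive integer $d$ such that*
$$\operatorname{var}(Z_i^TBZ_i)\le\kappa\operatorname{tr}B^2,\qquad E(u^TZ_i)^8\le\kappa,\qquad E|PZ_i|^{-32}\le\kappa$$
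*for all symmetric $B$, unit vectors $u$ and orthogonal projections $P$ of rank $d$. The last condition is void if $k<d$.*

**A3.** *For a constant $\tau>0$, $X_{il}$ is the sum of a linear function of $Z_i$ and $\tau\xi_i$. The variable $\xi_i$ is independent of $Z_i$, with $E\xi_i=0$, $E\xi_i^2=1$ and $E\xi_i^4\le\kappa$.*

**A4.** *$\delta_h=\sup_{|u|\le h}\|\beta(t+u)-\beta(t)\|_X\to0$.*

**A5.** *$K$ is a bounded symmetric probability density supported in $[-1,1]$, and $h\to0$.*

**A6.** *$k/(N_kh)\to0$.*

By (2.4), A6 holds for every choice of the $n_i$ if $k=o(nh)$. When the model has an intercept, A3 covers a randomized treatment. It also covers any one of a set of jointly Gaussian covariates, scaled to have residual variance $\tau^2$.

Assumption A2 holds if $Z_i$ consists of two independent standardized parts with bounded eighth moments. The first has bounded length and is otherwise arbitrary, so it may contain an intercept and dependent indicators. The second has any length and independent centered coordinates with uniformly bounded densities. The first two inequalities then follow by expanding moments. For the third, take $d$ to be 33 plus the bound on the length of the first part. The range of $P$ then contains a 33-dimensional subspace involving only the second part. By Theorem 1.1 of Rudelson and Vershynin (2015), an $m$-dimensional orthogonal projection of independent variables with densities at most $M$ has density at most $(CM)^m$, for an absolute constant $C$. This gives the required negative moment.

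To describe the bias, let $\beta_h=E[K_{ij}\beta(t_{ij})]/EK_{ij}$, and let $B_h$ be the $l$th component of $\beta_h-\beta(t)$. Put

$$\beta^*(u)=\frac{f_T(t+u)\beta(t+u)+f_T(t-u)\beta(t-u)}{f_T(t+u)+f_T(t-u)},\qquad\eta_h=\sup_{0\le u\le h}\|\beta^*(u)-\beta(t)\|_X.$$

Then $\tau|B_h|\le\eta_h\le\delta_h$. Moreover, $\eta_h=O(h^2)$ if $f_T$ is Lipschitz and $\beta'$ is bounded and Lipschitz in $\|\cdot\|_X$, uniformly in $n$.

### 4.2 Asymptotic Risk Representations

Let $R(K)=\int K^2(u)\,du$ and

$$V_n=\frac1{\tau^2}\left\{\rho D_k+\frac{\sigma^2R(K)}{f_T(t)N_kh}\right\}.\tag{4.1}$$

**THEOREM 1.** *Suppose that A1 through A6 hold. Then $\hat\beta_l(t)$ is consistent if and only if $D_k\to0$. In that case*

$$\hat\beta_l(t)-\beta_l(t)=B_h+V_n^{1/2}U_n+o_p(\eta_h+V_n^{1/2}),\tag{4.2}$$

*where $EU_n=0$, $EU_n^2=1$ and $EU_n^4=O(1)$. If also $\max_im_i/N_k=o(V_n^{1/2})$, then $U_n\to N(0,1)$ in distribution.* □

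Since $m_i/N_k=p_i/k<1/k$, the last condition holds for any design with $k^2V_n\to\infty$. The first corollary shows that few model sizes can be unfavorable, unless $N$ is extremely large.

**COROLLARY 1.** *For all $n_1,\ldots,n_n$ and every integer $2\le q<n$,*

$$\sum_{k=1}^{q-1}\min(D_k,1)\le6\log\frac N{n-q}.\tag{4.3}$$

*Suppose that $h\to0$, $\log N=o(q)$ and $q=o(nh)$. Then there are sets $\mathcal K_n\subset\{1,\ldots,q-1\}$, with $|\mathcal K_n|/q\to1$, such that $\hat\beta_l(t)$ is consistent in every sequence of models satisfying A1 through A5 with $k\in\mathcal K_n$.* □

**COROLLARY 2.** *Suppose that A1 through A5 hold, $n_i=\lceil(n/i)^b\rceil$ for a fixed $b>1$, and $k=o(nh^{1/b})$. If $k$ is bounded, $\hat\beta_l(t)$ is inconsistent. If $k\to\infty$, it is consistent and $V_n\sim(b-1)\rho/(\tau^2k)$. If in addition $k\eta_h^2=O(1)$, then*

$$k^{1/2}\{\hat\beta_l(t)-\beta_l(t)-B_h\}\to N\big(0,(b-1)\rho/\tau^2\big)$$

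*in distribution.* □

In these designs the number of covariates plays the part of the sample size. If only a few subjects are heavily measured, the usual nonparametric variance can be recovered in full.

**COROLLARY 3.** *Suppose that A1 through A5 hold. Let $r$ subjects have arbitrary $n_i$, and let the others have uniformly bounded $n_i$ with sum $N'$. If $rnh=o(k^2)$, $k=o(nh)$ and $nh\eta_h^2=O(1)$, then*

$$(N'h)^{1/2}\{\hat\beta_l(t)-\beta_l(t)-B_h\}\to N\left(0,\frac{\sigma^2R(K)}{\tau^2f_T(t)}\right)$$

*in distribution.* □

**Remark 4.1.** The coefficients of the adjustment covariates may be zero. Appending independent standard normal covariates to a fixed model satisfying A1 through A5 preserves these assumptions, and leaves $\beta_l$, $\tau$, $B_h$ and $\eta_h$ unchanged. The gains in all three corollaries can thus be produced by pure noise. ♠

**Remark 4.2.** For fixed $k$, giving the subjects total weights $u_i$ that sum to one leads to the variance expression $\tau^{-2}\sum_iu_i^2\{\rho+\sigma^2R(K)/(f_T(t)n_ih)\}$ [cf. Zhang and Wang (2018)]. In Corollary 3 we have $r=o(nh)$, so the minimum of this expression is asymptotic to $\sigma^2R(K)/(\tau^2f_T(t)N'h)$. In these designs, noise covariates match optimal reweighting to first order. ♠

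## 5 Discussion

### 5.1 Other Covariates

The proof relies on each subject contributing a matrix of rank one to (2.1), so time dependent covariates are not covered. Assumption A2 also excludes an unbounded number of binary covariates. Removing its small-ball condition, or the independence in A3, would need further arguments.

### 5.2 Data Analysis and Inference

Explicit reweighting is a simpler remedy for imbalance than adding noise. The practical point is that adjustment for baseline covariates already changes the weights of the subjects. An estimate can therefore move substantially after adjustment even when the new covariates are unrelated to both exposure and outcome. The index $D_k$ can be computed before any outcome is seen. We have not studied whether resampling subjects gives valid standard errors in this setting.

## 6 Proofs

Three lemmas precede the proof of Theorem 1. Throughout, $C$ denotes constants not depending on $n$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We pass to subsequences to separate cases.

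Let $Z$ have rows $Z_i^T$. For weights $w_i\ge0$ and $W=\operatorname{diag}(w_i)$, define the symmetric matrix $A$ by

$$u^TAu=\min_b\sum_iw_i(u_i-Z_i^Tb)^2.\tag{6.1}$$

Thus $A=W-WZ(Z^TWZ)^{-1}Z^TW$ when the inverse exists. In all cases $0\le A\le W$ and $\operatorname{rank}(W-A)\le k$, and $A$ is increasing and homogeneous of degree one in $W$. Lowering $r$ weights lowers $A$ by a matrix of rank at most $r$, because (6.1) is unchanged for those $u$ whose new residuals vanish at these $r$ subjects.

For numbers $v_i$ in a fixed compact subset of $(0,\infty)$, put $\Omega=\operatorname{diag}(v_i)$ and

$$L_i=\frac{w_i}{1+w_i},\quad\Gamma_w=\sum_iL_i(1-L_i),\quad S_w=\sum_iL_i^2,\quad F_w=\sum_iv_iL_i^2.$$

**LEMMA 1.** *Assume A2. Let the $w_i$ and $v_i$ be nonrandom, with $\sum_iL_i=k+o(\Gamma_w)$ and $S_w/(k\Gamma_w)\to0$. Then $Z^TWZ$ is nonsingular with probability tending to one, and:*

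(i) $\sum_i|A_{ii}-L_i|=o_p(k)$;

(ii) $\operatorname{tr}(A\Omega A)=(1+o_p(1))kF_w/\Gamma_w$;

(iii) *$\sum_i\phi_i(A^2)_{ii}=O_p(kS_w/\Gamma_w)$ for any $\phi_i=\phi_i(Z_i)\ge0$ with $E\phi_i^4\le C$;*

(iv) *$\|A\|^2=o_p(kS_w/\Gamma_w)$ if $\max_iL_i^2=o(kS_w/\Gamma_w)$.*

PROOF: We drop the subscript $w$ in this proof and discard subjects of weight zero. Note that $k=\Gamma+S+o(\Gamma)$. If $A=\tilde A-\Delta$ with $\Delta\ge0$, then

$$\|\Delta\|_F\le\operatorname{tr}\Delta,\qquad(A^2)_{ii}\le2(\tilde A^2)_{ii}+2\Delta_{ii}\operatorname{tr}\Delta.\tag{6.2}$$

Suppose first that $\Gamma$ is bounded. Then $S=o(k)$, so $k$ is bounded, $S\to0$ and $\max_iw_i\to0$. By Chebyshev's inequality, $Z^TWZ-kI\to0$ in probability. Taking $\tilde A=W$, we have $\Delta_{ii}\le2w_i^2|Z_i|^2$ for all $i$ with probability tending to one. Hence $\sum_i(1+\phi_i)\Delta_{ii}=O_p(S)$, and (6.2) gives all the assertions.

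From now on let $\Gamma\to\infty$.

*Step 1: a regularized trace.* Let $B\ge0$ be nonzero with $\|B\|\le\operatorname{tr}B/d$. The eigenvalues of $dB/\operatorname{tr}B$ lie in $[0,1]$ and sum to $d$, so this matrix is a convex combination of projections of rank $d$. Jensen's inequality and A2 give

$$E(\operatorname{tr}B/Z_i^TBZ_i)^{16}\le d^{16}\kappa.\tag{6.3}$$

With the variance bound in A2, this shows that $\operatorname{tr}B/Z_i^TBZ_i\to1$ in $L^1$, uniformly as $\|B\|/\operatorname{tr}B\to0$.

Put $\lambda=\Gamma^{1/4}$, $G=(Z^TWZ+\lambda I)^{-1}$ and $T=\operatorname{tr}G$. Subscripts on $G$ and $T$ indicate deleted subjects. Each such matrix has norm at most $1/\lambda$. Deleting one subject increases the matrix, and increases its trace by at most $1/\lambda$. Let

$$Q_i=Z_i^TG_iZ_i,\qquad\theta_i=\frac{1+w_i}{1+w_iQ_i},\qquad\gamma_i=L_i(1-L_i).$$

The Sherman–Morrison formula gives $w_iGZ_i=L_i\theta_iG_iZ_i$ and $k-\lambda T=\sum_iw_iQ_i/(1+w_iQ_i)$. Subtracting $\sum_iL_i$, we obtain

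$$\sum_i\frac{\gamma_i}\Gamma\,\theta_i(Q_i-1)=o(1)-\frac{\lambda T}\Gamma,\tag{6.4}$$

where the $o(1)$ is nonrandom. Since $\theta_i$ lies between $1$ and $1/Q_i$,

$$1-1/Q_i\le\theta_i(Q_i-1)\le Q_i-1.$$

The left inequality and (6.4) give $\sum_i\gamma_i/(\Gamma Q_i)\ge1-o(1)$. Therefore

$$(1-o(1))\,T\,1\{T\ge1/2\}\le\sum_i\frac{\gamma_i}\Gamma\frac{T_i}{Q_i}1\{T_i\ge1/2\}.$$

On $\{T_i\ge1/2\}$ we have $\|G_i\|/T_i\le2/\lambda$, so $T_i/Q_i\to1$ in conditional $L^1$, uniformly. Thus $E(T-1)_+\to0$. Taking expectations in (6.4) and using the right inequality gives $ET+1/\lambda\ge1-o(1)$. Hence $E|T-1|\to0$.

*Step 2: the trace of the square.* Choose $\nu\to0$ so slowly that $\nu\lambda\to\infty$ and the event $\mathcal E=\{|T-1|\le\nu\}$ has probability tending to one. For a set $J$ of at most two subjects, put $\mathcal E_J=\{|T_J-1|\le2\nu\}$. Eventually $\mathcal E\subset\mathcal E_J$.

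For $i\notin J$, let $\theta_{i,J}$ be $\theta_i$ computed after deleting $J$. Condition on $G_{J\cup i}$, and suppose that $|T_{J\cup i}-1|\le3\nu$. By A2 and (6.3), uniformly in $i$, $J$ and the conditioning,

$$\theta_{i,J}\to1\text{ in probability},\qquad E(\theta_{i,J}^{16}\mid G_{J\cup i})\le C.\tag{6.5}$$

Now

$$T_J\ge\sum_{i\notin J}w_iZ_i^TG_J^2Z_i=\sum_{i\notin J}\gamma_i\theta_{i,J}^2\,Z_i^TG_{J\cup i}^2Z_i.$$

The last quadratic form has conditional mean $\operatorname{tr}G_{J\cup i}^2\ge\operatorname{tr}G_J^2$, and its conditional $L^2$ norm is at most $C$ times that mean. Restrict the $i$th term to $\{|T_{J\cup i}-1|\le3\nu\}$, which contains $\mathcal E_J$, and apply (6.5). Since $ET_J\to1$ and $\sum_{i\notin J}\gamma_i\ge\Gamma-1/2$, we get, uniformly in $J$,

$$E(\operatorname{tr}G_J^2;\mathcal E_J)\le(1+o(1))/\Gamma.\tag{6.6}$$

*Step 3: upper bounds.* Put $\tilde A=W-WZGZ^TW$. Applying the Sherman–Morrison formula twice gives

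$$\tilde A_{ii}=L_i\theta_i,\qquad\tilde A_{ij}=-L_iL_j\theta_i\theta_{j,\{i\}}Z_i^TG_{ij}Z_j\quad(i\ne j).$$

Given $G_{ij}$, the variable $(Z_i^TG_{ij}Z_j)^2$ has mean $\operatorname{tr}G_{ij}^2$. By two applications of A2, its $L^2$ norm is at most $C\operatorname{tr}G_{ij}^2$. On $\mathcal E_{\{i,j\}}$, (6.5) shows that $\theta_i^2\theta_{j,\{i\}}^2$ is conditionally bounded in $L^4$ and tends to one in $L^2$. Hence (6.6) yields, uniformly in $i\ne j$,

$$E\{(\tilde A_{ii}-L_i)^2;\mathcal E\}=o(L_i^2),\qquad E(\tilde A_{ij}^2;\mathcal E)\le(1+o(1))L_i^2L_j^2/\Gamma.\tag{6.7}$$

As $1+S/\Gamma\sim k/\Gamma$, summation gives

$$E\{\operatorname{tr}(\tilde A\Omega\tilde A);\mathcal E\}\le(1+o(1))kF/\Gamma.\tag{6.8}$$

The same calculation, with Hölder's inequality for exponents $4,4,2$, gives $\sum_i\phi_i(\tilde A^2)_{ii}=O_p(kS/\Gamma)$.

By (6.6), $\lambda\|G\|\to0$ in probability. So, with probability tending to one, $Z^TWZ$ is nonsingular and $0\le(Z^TWZ)^{-1}-G\le2\lambda G^2$. Then $\Delta=\tilde A-A\ge0$ and

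$$\Delta_{ii}\le2\lambda L_i^2\theta_i^2Z_i^TG_i^2Z_i.$$

Consequently (6.5) and (6.6) give $\sum_i(1+\phi_i)\Delta_{ii}=O_p(\lambda S/\Gamma)$. This is both $o_p(k)$ and $o_p\{(kS/\Gamma)^{1/2}\}$. Together with (6.2) and (6.7), it proves (i) and (iii).

*Step 4: the lower bound.* If $S/k\to0$, Step 3 gives $\|A-\operatorname{diag}(L_i)\|_F^2=o_p(S)$, and (ii) and (iv) follow. Suppose instead that $S/k$ is bounded away from zero.

Fix a small $x>0$ and put $s=x\Gamma/k$. Let $A(s)$ correspond to the weights $w_i(s)=(w_i^{-1}+sv_i)^{-1}$. Choose $y\in(0,1)$ so that the numbers $L_i'=\{1+y/w_i(s)\}^{-1}$ have the same sum as the $L_i$. Direct calculation gives

$$(1-y)\sum_iL_i'(1-L_i)=ys\sum_iv_iL_iL_i',\qquad y\le L_i/L_i'\le1+Cs.$$

These relations first imply $1-y\le(1+Cs)sF/\Gamma=O(x)$. Substituting this back, we find

$$1-y=(1+O(x))sF/\Gamma.$$

Also $1-L_i'\ge yL_i'/w_i\ge(1-O(x))(1-L_i)$, so $\sum_iL_i'(1-L_i')\ge\Gamma/2$. Part (i) therefore applies to the weights $w_i(s)/y$, and gives $\operatorname{tr}A(s)=yk+o_p(k)$. Since $F$ is of order $k$,

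$$s^{-1}\{\operatorname{tr}A-\operatorname{tr}A(s)\}=(1+O(x)+o_p(1))kF/\Gamma.\tag{6.9}$$

If the columns of $M$ are a basis of the null space of $Z^T$, then $A(s)=M\{M^T(W^{-1}+s\Omega)M\}^{-1}M^T$. By the Woodbury identity,

$$A-A(s)=sA\Omega^{1/2}(I+s\Omega^{1/2}A\Omega^{1/2})^{-1}\Omega^{1/2}A\le sA\Omega A.\tag{6.10}$$

As $x$ is arbitrary, (6.9) gives $\operatorname{tr}(A\Omega A)\ge(1-o_p(1))kF/\Gamma$. Step 3 transfers this bound to $\tilde A$. A nonnegative variable that is at least $1-o_p(1)$ and has mean at most $1+o(1)$ tends to one in probability. Thus (6.8) proves (ii) for $\tilde A$, and hence for $A$.

Finally take $\Omega=I$, and let $\alpha_j$ be the eigenvalues of $A$. By (ii), (6.9) and (6.10),

$$\sum_j\alpha_j^2\frac{s\alpha_j}{1+s\alpha_j}\le(O(x)+o_p(1))kS/\Gamma.$$

Hence $\|A\|^2\le s^{-2}+(O(x)+o_p(1))kS/\Gamma$. Since $s^{-2}=o(kS/\Gamma)$ and $x$ is arbitrary, (iv) follows. □

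**LEMMA 2.** *Assume A2. Let the weights be nonrandom, and let $Z^TWZ$ be nonsingular and $A\ne0$ with probability tending to one. Suppose that either*

(a) *$k$ is bounded and $\max_iw_i/\sum_iw_i$ is bounded away from zero, or*

(b) *$k\to\infty$, $\Gamma_w=O(1)$ and $\sum_iL_i=k+O(1)$.*

*Then $\|A\|/\operatorname{tr}A$ does not tend to zero in probability.*

PROOF: Suppose that it does, and order the weights decreasingly.

In case (a), put $s=\sum_{i>k}w_i$. Since $A\le W$ and $\operatorname{rank}(W-A)\le k$, we have $\operatorname{tr}A\le k\|A\|+s$ and $w_{k+1}\le\|A\|$. Therefore $\|A\|=o_p(s)$ and $w_{k+1}=o(s)$. It follows that $s^{-1}\sum_{i>k}w_iZ_iZ_i^T-I\to0$ in probability. But then

$$A_{11}^{-1}=w_1^{-1}+Z_1^T\Big(\sum_{i>1}w_iZ_iZ_i^T\Big)^{-1}Z_1=O_p(1/s),$$

which contradicts $\|A\|=o_p(s)$.

In case (b), $\sum_i\min(L_i,1-L_i)\le2\Gamma_w=O(1)$. So the number of weights exceeding one is $k+O(1)$, and

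$$\sum_{i\le k}(1-L_i)+\sum_{i>k}L_i=O(1).$$

Choose integers $r\to\infty$ so slowly that $r=o(k)$ and $r\|A\|=o_p(\operatorname{tr}A)$. When $Z^TWZ$ is nonsingular, the rank of $A$ is the number of positive weights minus $k$. Hence eventually more than $k+4r$ weights are positive.

The function $g(y)=\sum_{i>k}yw_i/(1+yw_i)$ is increasing and concave, with $g(0)=0$, $g(1)=O(1)$ and $g(\infty)>4r$. For $j=r,2r$, define $y_j$ by $g(y_j)=2j$. Eventually $y_{2r}\ge2y_r\ge2$.

Let $A^{(j)}$ be obtained by lowering the $4j$ largest weights to $1/y_j$. After multiplication by $y_j$, the new weights satisfy $\Gamma_w\ge j$ and

$$\sum_iL_i=2j+\{k-4j+O(1)\}+2j=k+O(1).$$

Lemma 1(i) gives $\operatorname{tr}A^{(j)}=(1+o_p(1))k/y_j$. Therefore

$$\operatorname{tr}A-8r\|A\|\le\operatorname{tr}A^{(2r)}\le(\tfrac12+o_p(1))\operatorname{tr}A^{(r)}\le(\tfrac12+o_p(1))\operatorname{tr}A,$$

which contradicts the choice of $r$. □

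We now use the kernel weights. Let $\mu=EK_{ij}\sim hf_T(t)$, and put

$$\omega=c/\mu,\qquad w_i=\omega K_{i\cdot},\qquad a_i=Ew_i=cn_i.$$

Rescaling by $\omega$ does not affect (2.1), and $\omega\to0$ by A6. Let $\bar\epsilon_i=\sum_jK_{ij}\epsilon_i(t_{ij})/K_{i\cdot}$. Let $v_i$ be its variance given the times, with $v_i=\rho$ if $w_i=0$. By A1, $\rho\le\sigma^2$, and eventually all $v_i$ lie in $[\rho/2,2\sigma^2]$. Put

$$F=\rho S+\sigma^2R(K)\omega\Gamma,\qquad\text{so that}\quad\tau^2V_n\sim F/(k\Gamma).\tag{6.11}$$

**LEMMA 3.** *Under A1, A5 and A6, $\sum_iL_i=k+o_p(1+\Gamma)$ and $\Gamma_w=\Gamma+o_p(1+\Gamma)$. If $D_k\to0$, then $F_w/F\to1$ in probability. If moreover $\max_ip_i^2=o(kF/\Gamma)$, then $\max_iL_i^2=o_p(kF/\Gamma)$.*

PROOF: Each $w_i$ is a sum of independent terms in $[0,C\omega]$, so

$$\operatorname{var}(w_i)\le C\omega a_i,\qquad E(w_i-a_i)^4\le C(\omega^2a_i^2+\omega^3a_i).\tag{6.12}$$

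We have $p_i(1-p_i)=a_i/(1+a_i)^2$ and

$$L_i-p_i=\frac{w_i-a_i}{(1+a_i)^2}-\frac{(w_i-a_i)^2}{(1+a_i)^2(1+w_i)}.$$

Thus $\sum_iL_i-k=O_p\{(\omega\Gamma)^{1/2}+\omega\Gamma\}$, which gives the first assertion.

Put $\zeta_i=(1+a_i)/(1+w_i)$. By (6.12), $\zeta_i\to1$ in probability, uniformly in $i$. The event $\zeta_i>2$ requires $a_i>1$ and $w_i<a_i/2$, and so has probability at most $C\omega^2/a_i^2$. As $\zeta_i\le1+a_i$, we obtain $\sup_iE|\zeta_i^2-1|\to0$. Changing two times multiplies $\zeta_i$ by $1+O(\omega)$. Hence, uniformly in all indices and in the conditioning values,

$$E(|\zeta_i^2-1|\mid t_{ij},t_{ij'})=o(1).\tag{6.13}$$

Now $\Gamma_w=\sum_i\zeta_i^2w_i/(1+a_i)^2$. By (6.13), removing the factors $\zeta_i^2$ changes this by $o_p(\Gamma)$. The remaining sum has mean $\Gamma$ and variance at most $C\omega\Gamma$. This proves the second assertion.

Let $D_k\to0$. By (2.4), $\Gamma\ge1/2$ eventually, and $S\to0$ along any subsequence with bounded $\Gamma$. Hence $(\omega+\max_ip_i)/\Gamma\to0$. By A1,

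$$F_w=(1+o(1))\sum_i\zeta_i^2H_i,\qquad H_i=\frac{\rho w_i^2+(\sigma^2-\rho)\omega^2\sum_jK_{ij}^2}{(1+a_i)^2}.$$

Since $EK_{ij}^2/\mu\to R(K)$, we have $\sum_iEH_i\sim F$. Each $H_i$ is a sum of nonnegative terms involving at most two times, so (6.13) removes the factors $\zeta_i^2$ with error $o_p(F)$. By (6.12) and the bound $\operatorname{var}(\omega^2\sum_jK_{ij}^2)\le C\omega^3a_i$,

$$\sum_i\operatorname{var}(H_i)\le C\sum_i\frac{\omega a_i^3+\omega^3a_i}{(1+a_i)^4}\le C(\omega S\max_ip_i+\omega^3\Gamma)=o(F^2).$$

The last step uses $\omega S\Gamma+\omega^2\Gamma^2\le CF^2$. Thus $F_w/F\to1$.

Finally use $L_i\le w_i$ when $a_i\le1$, and $L_i\le2p_i$ otherwise. This gives

$$\sum_iEL_i^4\le C(S\max_ip_i^2+\omega^3\Gamma).$$

Since $S\le F/\rho$ and $\Gamma\le k$, the right side is $o\{(kF/\Gamma)^2\}$ under the last hypothesis. □

**PROOF OF THEOREM 1:** Rescale $X_{il}$ so that $\tau=1$. Since $AZ=0$, partitioned regression gives

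$$\hat\beta_l(t)=\xi^TA\bar Y/\xi^TA\xi.\tag{6.14}$$

The estimate exists exactly when $Z^TWZ$ is nonsingular and $\xi^TA\xi>0$.

The weights are independent of the covariates, so Lemmas 1 and 2 can be applied conditionally on the times. Their hypotheses need only hold in probability, since we may pass to subsequences along which they hold almost surely.

*Sufficiency.* Let $D_k\to0$, so that $V_n\to0$. Lemma 3 and (6.11) verify the hypotheses of Lemma 1, and give

$$\operatorname{tr}A=(1+o_p(1))k,\qquad\operatorname{tr}(A\Omega A)=(1+o_p(1))k^2V_n.$$

In particular $\|A\|^2\le\operatorname{tr}A^2=o_p(k^2)$. The conditional variance of $\xi^TA\xi$ is at most $C\operatorname{tr}A^2$. Thus $\xi^TA\xi=(1+o_p(1))k$.

Let $\mathcal D$ be the collection of distances $|t_{ij}-t|$. It determines the weights, and $E\{\beta(t_{ij})\mid\mathcal D\}=\beta^*(|t_{ij}-t|)$ within the window. For $w_i>0$ write

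$$\bar Y_i=X_i^T\beta_h+X_i^Te_i+X_i^Te_i'+\bar\epsilon_i.$$

Here $e_i$ and $e_i'$ are the $K_{ij}$-weighted averages of $\beta^*(|t_{ij}-t|)-\beta_h$ and $\beta(t_{ij})-\beta^*(|t_{ij}-t|)$, respectively. Thus $\|e_i\|_X\le2\eta_h$ and $\|e_i'\|_X\le2\delta_h$. The first term contributes exactly $\beta_l(t)+B_h$ to (6.14).

For the second term, $w_ie_i$ is a sum of independent centered vectors, so $E\|w_ie_i\|_X^2\le C\eta_h^2\omega a_i$. We also have

$$E(w_i\|e_i\|_X^2)\le C\eta_h^2p_i.\tag{6.15}$$

This is immediate if $a_i\le1$. Otherwise, use $w_i\|e_i\|_X^2\le2\|w_ie_i\|_X^2/a_i$ on $\{w_i\ge a_i/2\}$. On the complement, which has probability at most $C\omega/a_i$, use the bound $2\eta_h^2a_i$.

Write $X_i^Te_i=e_{il}\xi_i+r_i$, where $r_i$ is linear in $Z_i$ and has conditional second moment at most $\|e_i\|_X^2$. Given $Z$ and the times, $\xi^TAr$ has second moment

$$r^TA^2r\le\|A\|\sum_iw_ir_i^2=o_p(k^2\eta_h^2),$$

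by (6.15). The remaining part, $\sum_{i,j}A_{ij}e_{jl}\xi_i\xi_j$, has conditional variance at most $C\eta_h^2\operatorname{tr}A^2=o_p(k^2\eta_h^2)$. By Lemma 1(i) and (6.13), its conditional mean is

$$\sum_iA_{ii}e_{il}=\sum_iL_ie_{il}+o_p(k\eta_h)=\sum_i\frac{w_ie_{il}}{1+a_i}+o_p(k\eta_h).$$

The last sum is centered, with variance at most $C\eta_h^2\omega\Gamma=o(k^2\eta_h^2)$. So the second term contributes $o_p(\eta_h)$.

Given the covariates and $\mathcal D$, the variables $X_i^Te_i'$ are independent and centered. Their variances are at most $8\delta_h^2(\xi_i^2+Z_i^TM_iZ_i)$, for matrices $M_i\ge0$ determined by $\mathcal D$ with $\operatorname{tr}M_i\le1$. Also $E\{(A\xi)_i^2\xi_i^2\mid Z,\mathcal D\}\le C(A^2)_{ii}$. Given $Z$ and $\mathcal D$, the numerator arising from the third term therefore has second moment at most

$$C\delta_h^2\sum_i(1+Z_i^TM_iZ_i)(A^2)_{ii}=O_p(\delta_h^2k^2V_n),$$

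by Lemma 1(iii) and A2. So the third term contributes $o_p(V_n^{1/2})$.

For the last term put $U_n=\xi^TA\bar\epsilon/\{\operatorname{tr}(A\Omega A)\}^{1/2}$, with $U_n=\xi_1$ if $A=0$. Conditioning on $Z$ and the times, A1 and A3 give $EU_n=0$, $EU_n^2=1$ and $EU_n^4\le C$. The contribution to (6.14) is $(1+o_p(1))V_n^{1/2}U_n$. This proves (4.2), and consistency follows from A4.

*Normality.* The additional hypothesis is equivalent to $\max_ip_i^2=o(kF/\Gamma)$. Lemmas 3 and 1(iv) then give $\|A\|^2=o_p(\operatorname{tr}A^2)$. Given $Z$ and the times, both the mean of $\sum_i(A\xi)_i^4$ and the variance of $\sum_iv_i(A\xi)_i^2$ are at most $C\|A\|^2\operatorname{tr}A^2$. Hence, in probability,

$$\frac{\sum_iv_i(A\xi)_i^2}{\operatorname{tr}(A\Omega A)}\to1,\qquad\frac{\sum_i(A\xi)_i^4}{\{\operatorname{tr}(A\Omega A)\}^2}\to0.$$

Lyapunov's theorem, applied given the covariates and times, shows that $U_n\to N(0,1)$.

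*Necessity.* Suppose that the estimate is consistent, and put $b=A\xi/\xi^TA\xi$. Given the covariates and times, its error is a constant plus $\sum_ib_i\bar\epsilon_i$. The conditional second moment is at least $\rho|b|^2/2$, and the conditional fourth moment is at most $C$ times the square of the second. The Paley–Zygmund inequality therefore forces $|b|\to0$ in probability.

Given $Z$ and the times, the same inequality gives $|A\xi|^2\ge\operatorname{tr}A^2/2$ with probability at least some constant $c_0>0$. Markov's inequality gives $\xi^TA\xi\le2\operatorname{tr}A/c_0$ with probability at least $1-c_0/2$. Both events thus occur with conditional probability at least $c_0/2$. When they do and the estimate exists, $|b|^2\ge(c_0^2/8)\operatorname{tr}A^2/(\operatorname{tr}A)^2$. It follows that $\|A\|/\operatorname{tr}A\to0$ in probability.

Suppose that $D_k$ is bounded away from zero along a subsequence. If $k\to\infty$, then $\Gamma\le1/D_k$ is bounded, and Lemma 3 gives case (b) of Lemma 2. If $k$ is bounded, Remark 2.2 allows us to assume, after relabeling, that $n_1/N$ is bounded away from zero. Then $n_1h\to\infty$ by A6. By (6.12), $w_1/a_1$ and $\sum_iw_i/(cN)$ tend to one in probability, which gives case (a). In either case Lemma 2 yields a contradiction. □

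**PROOF OF COROLLARY 1:** Regard $k$ as a real variable in (2.2). Then $dk/d\log c=\Gamma$, and (2.4) gives $d\log N_k/dk=-D_k$. Hence

$$\int_0^qD_u\,du=\log(N/N_q)\le\log\{N/(n-q)\}.$$

Let $k\ge1$ and $k\le u\le k+1$. Since $S$ increases with $u$, we have $\Gamma(u)\le\Gamma(k)+1$. Also $k/S(k)=1+1/(kD_k)$. Therefore

$$\frac1{D_u}\le\frac{2k\{\Gamma(k)+1\}}{S(k)}\le\frac4{D_k}+2\le\frac6{\min(D_k,1)}.$$

Integration proves (4.3).

Now choose $x_n\to0$ with $\log N=o(qx_n)$, and let $\mathcal K_n=\{1\le k<q:D_k\le x_n\}$. By (4.3), $|\mathcal K_n|/q\to1$. Since $q=o(nh)$ implies A6, Theorem 1 applies. □

**PROOF OF COROLLARY 2:** At $c=(2k/n)^b$, each of the first $2k$ terms of (2.2) is at least $1/2$. So the solution satisfies $c\le(2k/n)^b=o(h)$, which is A6. Since $n_1/N\to(\sum_{i\ge1}i^{-b})^{-1}>0$, Remark 2.2 and Theorem 1 settle the case of bounded $k$.

Let $k\to\infty$, and put $i_0=nc^{1/b}\le2k$. Removing the ceilings changes $\sum_ip_i$ and $\Gamma$ by at most $nc=o(k)$. Thus (2.2) forces $i_0\to\infty$, while $i_0/n\to0$. Riemann sums give

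$$k\sim i_0\int_0^\infty\frac{du}{1+u^b},\qquad\Gamma\sim i_0\int_0^\infty\frac{u^b\,du}{(1+u^b)^2}.$$

Integration by parts shows that the first integral is $b$ times the second. Hence $D_k\sim(b-1)/k$. Since $1/(N_kh)=o(1/k)$ and $\max_im_i/N_k<1/k$, the assertions follow from Theorem 1. □

**PROOF OF COROLLARY 3:** The hypotheses give A6, $r=o(k)$ and $c\le k/(n-k)\to0$. Also $N'$ is of order $n$. By (2.2), $k=O(r)+(1+o(1))cN'$, so $N_k\sim N'$. Moreover $S\le r+Cck=o(k)$. Hence

$$(\max_im_i/N_k)^2\le S/k^2\sim D_k=O(r/k^2+1/n)=o\{1/(nh)\}.$$

The second term of (4.1) therefore dominates, and the normality condition of Theorem 1 holds. □
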